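# The Barrodale–Roberts Algorithm for Quantile Regression Takes Θ(log n) Pivots on Average and Θ(n^(d−1)) in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile Regression (*QR*) fits a linear model by minimizing a weighted sum of absolute residuals. Its classical exact solver is the simplex method of Barrodale and Roberts (*BR*), which is usually regarded as too slow for large samples. For $n$ observations and a fixed number $d$ of coefficients, the number of pivots is trivially $O(n^{d-1})$, and to our knowledge no better bound was known, even for random data.

We determine the order of this number. For i.i.d. observations with bounded, continuously distributed covariates and a bounded, positive response density, BR makes $O(\log n)$ pivots in expectation. From a generic starting point it makes $\Omega(\log n)$ pivots with high probability. No linear model and no moment of the response is assumed. With a weighted-median line search, BR therefore runs in $O(n\log n)$ expected time in every fixed dimension. We also construct inputs on which it makes $\Omega(n^{d-1})$ pivots.

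## 1 Introduction

Quantile Regression [14] is the standard robust alternative to least squares, and the main objection to it has always been its computational cost. The algorithm of Barrodale and Roberts [3], extended to all quantiles by Koenker and d'Orey [15], is the default solver of the R package `quantreg`. It walks on the arrangement of hyperplanes dual to the observations. At each vertex it picks the edge with the largest marginal cost, and then minimizes the objective along the whole line through that edge. For a single predictor this is Edgeworth's method of 1888 [9].

This paper asks how many such pivots are needed.

### 1.1 Prior Work

BR never uses a line of the arrangement twice, so it makes $O(n^{d-1})$ pivots. For $d=2$ this gives the $O(n^2)$ running time that Shetiya, Hasan, Asudeh and Das [18] take as their benchmark. They propose replacements for BR that run in $O(n\log^2 n)$ expected time in the plane and $O(dn^{d-1}\log^2 n)$ in general. Portnoy and Koenker [17] observed roughly quadratic running times for BR on random data, and this has become the quoted cost of the simplex approach [8].

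The original code passes the breakpoints of a line one at a time. Bloomfield and Steiger [5] used a weighted median instead, which reaches the minimum on the line in linear time. Experiments with such methods appear in [2, 5, 20], but we know of no analysis of their pivot counts.

The classical probabilistic analyses of the simplex method [6, 19] treat the shadow-vertex rule. Portnoy's $O_p(n\log n)$ bound [16] counts the breakpoints of a parametric path in the quantile level. Neither applies to the greedy rule of BR, whose path depends on the data in a fully adaptive way.

Other algorithms have better guarantees. Zemel [21] solves QR in linear time for fixed $d$, and a recent preprint [22] gives a strongly polynomial algorithm for all linear programs. Our subject is the algorithm in everyday use.

### 1.2 Our Technical Contributions

Our first contribution is a polylogarithmic bound on random data that holds simultaneously for all starting vertices in a bounded region. A pivot can be slow only when the leaving observation is nearly dependent on the rest of the basis. A first-moment count shows that no path contains a long stretch of such pivots.

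Our second and main contribution is the tight bound $\Theta(\log n)$. The path of BR depends on most responses only through the signs of their residuals. Many responses can therefore be reflected about the predicted end of the next pivot without changing the past. These reflections randomize the entering observation, and the determinant of the basis converts this randomness into geometric convergence. Close to the optimum too few responses can be reflected, and there we apply the first result to a local sample.

Our third contribution is a matching worst-case construction, which nests passes in the spirit of Klee and Minty [13] and Amenta and Ziegler [1]. Their paths stay on a polytope, which has only $O(n^{\lfloor d/2\rfloor})$ vertices. Ours crosses hyperplanes and gains a factor of order $n$ in every dimension.

| Input | Previous bound on pivots | This paper |
|---|---|---|
| Random, any start in a bounded region | $O(n^{d-1})$ | $(\log n)^{O(1)}$ (Theorem 1) |
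| Random, standard start | $O(n^{d-1})$ | $\Theta(\log n)$ (Theorem 2) |
| Worst case | $O(n^{d-1})$ | $\Theta(n^{d-1})$ (Theorem 3) |

*Table 1: A summary of our results, for fixed $d$.*

All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Running Example

Consider median regression on the $n=2m$ points $(j,j^2)$ and $(j-1/m,-2m^2)$, for $1\le j\le m$. For a line $\ell$ that passes above the second group, half the sum of absolute residuals is

$$\text{const}-\tfrac12\,\mathrm{slope}(\ell)+\sum_j\max(\ell(j)-j^2,0).$$

At the line through points $j$ and $j+1$ of the first group, the only improving move is to rotate about point $j+1$. This rotation stops at point $j+2$. Starting from $j=1$, BR thus makes at least $n/2-2$ pivots. Each pivot exchanges points whose predictor values are close relative to the spread of the data. We will show that random data cannot sustain this behavior.

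### 2.2 Problem Definition and the BR Algorithm

Fix $d\ge2$ and $\tau\in(0,1)$. Given observations $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, QR minimizes

$$f(\beta)=\sum_{i=1}^n\rho(y_i-x_i\cdot\beta),\qquad \rho(r)=\tau r_++(1-\tau)(-r)_+ .$$

**Dual space.** Observation $i$ defines the hyperplane $\{\beta:x_i\cdot\beta=y_i\}$. A *basis* $B$ consists of $d$ observations whose covariate matrix $X_B$ is nonsingular, and their hyperplanes meet in a *vertex*. The $2d$ *edge vectors* at this vertex are the columns of $\pm X_B^{-1}$. We write $f'(\beta;e)$ for the one-sided derivative in direction $e$.

**Pivot.** A pivot along an oriented line moves to the first minimizer of $f$ on that line. The observation whose hyperplane is met there *enters*. A pivot takes $O(n)$ arithmetic operations by weighted median selection.

> **Algorithm BR.**
>
> *Stage 1.* Start at a fixed point $\beta_0$, with all coordinates frozen. Repeat $d$ times: unfreeze one coordinate, and pivot along the line that preserves the frozen coordinates and the zero residuals of the observations already entered.
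>
> *Stage 2.* At the current vertex $\beta$, choose the edge vector $e$ that minimizes $f'(\beta;e)$. If $f'(\beta;e)\ge0$, stop. Otherwise pivot along $e$ and repeat.

In Stage 1, the coordinate and the orientation may be chosen by any rule that uses only the covariates, the earlier pivots and the current residual signs. The marginal-cost rule of [3] is one such rule. Ties are broken by index.

Let $T$ be the total number of pivots. Stage 2 strictly decreases $f$, so it uses no line twice and $T\le d+\binom n{d-1}$. An observation that has just entered does not leave at the next pivot, because that would reuse the same line.

**Pivot parameters.** Let $v$ be the unit direction of a pivot, $x$ the entering covariate, and $\varepsilon=|x\cdot v|$. In Stage 2, also put $\kappa=|e|$ and $a=-f'(\beta;v)$. Then $1/\kappa$ is the distance from the leaving covariate to the span of the other $d-1$ covariates. The new basis $B'$ satisfies

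$$|\det X_{B'}|=\kappa\,\varepsilon\,|\det X_B|.\tag{1}$$

### 2.3 Other Useful Notations

**Random data.** The observations are i.i.d., and for some $L\ge1$:

- **(A1)** $|x|\le L$, and $\Pr(|x\cdot u|\le t)\le Lt$ for all unit vectors $u$ and all $t>0$.
- **(A2)** Given $x$, the response has a density $p(y\mid x)\le L$, and $\inf_{x,\,|y|\le r}p(y\mid x)>0$ for every $r$.

Condition (A1) holds for an intercept together with predictors that have a bounded density on a bounded set. Condition (A2) allows Gaussian, Laplace and Cauchy errors, heteroscedasticity, and nonlinear regression functions. Almost surely, no $d+1$ hyperplanes share a point. Let $\beta^*$ be the minimizer of $\mathbb E[\rho(y-x\cdot\beta)-\rho(y)]$.

**$k$-samples.** It is convenient to use units in which the hyperplanes have constant density. A *$k$-sample* consists of $k$ i.i.d. observations satisfying (A1), a ball $\Omega$ of radius at most $C_0k$, and a fixed vector $q$. We require the conditional density of $y$ to be at most $C_0/k$ everywhere, and at least $1/(C_0k)$ at $y=x\cdot\beta$ for all $\beta\in\Omega$. Its objective is

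$$f(\beta)=q\cdot\beta+\sum_i\rho(y_i-x_i\cdot\beta).$$

We put

$$\Lambda=\log k,\qquad g(\beta)=q+\sum_i x_i\big(\mathbf 1\{y_i<x_i\cdot\beta\}-\tau\big),\qquad \Gamma(\beta)=\mathbb E\,g(\beta).$$

The vector $g(\beta)$ is a subgradient of $f$. For a minimizer $\hat\beta$, put $\Delta(\beta)=f(\beta)-f(\hat\beta)$.

The letters $c,C$ denote positive constants that may change between occurrences. They do not depend on $n$, $k$ or $q$. Sample sizes are assumed to be large.

## 3 A Polylogarithmic Bound from Every Starting Vertex

At distances above $\Lambda$, the objective of a $k$-sample behaves like a well-conditioned quadratic.

**Lemma 1.** *For every $A$ there is an event $\mathcal R$ of probability at least $1-k^{-A}$ on which the following hold.*

*(a) For every Boolean combination $S$ of at most eight halfspaces of $\mathbb R^{d+1}$, the number $N(S)$ of observations in $S$ satisfies*
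$$|N(S)-\mathbb EN(S)|\le C\big(\sqrt{\Lambda\,\mathbb EN(S)}+\Lambda\big).$$

*(b) Any subgradients $\gamma,\gamma'$ at $\beta,\beta'\in\Omega$ satisfy*
$$|\gamma-\gamma'-\Gamma(\beta)+\Gamma(\beta')|\le C\big(\sqrt{\Lambda|\beta-\beta'|}+\Lambda\big).$$

*(c) On any line with unit direction $v$, consider the points of $\Omega$ that have a subgradient $\gamma$ with $\gamma\cdot v$ in a given interval of length $w$. These points lie in a segment of length $C(w+\Lambda)$.*

*(d) If $\hat\beta,\beta\in\Omega$, then $\sqrt{\Delta(\beta)}+\Lambda$ and $|\beta-\hat\beta|+\Lambda$ agree up to a constant factor. Every subgradient at $\beta$ has norm at most $C(|\beta-\hat\beta|+\Lambda)$.*

The progress of a pivot is then governed by $\kappa$.

**Lemma 2.** *Assume $\mathcal R$, and consider a Stage 2 pivot from $\beta$ to $\beta'$ with $\beta,\beta',\hat\beta\in\Omega$.*

*(a) $|\beta-\hat\beta|\le C(\kappa a+\Lambda)$.*

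*(b) If $a\ge C\Lambda$, then $ca\le|\beta'-\beta|\le Ca$ and $f(\beta)-f(\beta')\ge ca^2$.*

*(c) If $\sqrt{\Delta(\beta)}\ge C(1+\kappa)\Lambda$, then $\Delta(\beta')\le(1-c/\kappa^2)\Delta(\beta)$.*

In the running example, $\kappa$ is of order $n$ at every pivot once the predictor is scaled to $[0,1]$. In a random sample, large values of $\kappa$ cannot persist.

**Theorem 1.** *There is $D=D(d)\ge1$ such that, for every $A$, a $k$-sample has the following property with probability at least $1-k^{-A}$. If $f$ has a minimizer in $\Omega$, then every sequence of consecutive Stage 2 pivots in the interior of $\Omega$ has length at most $(\log k)^D$.*

## 4 The Expected Number of Pivots

**Theorem 2.** *Assume (A1) and (A2), and fix $\beta_0$.*

*(a) $\mathbb E\,T=O(\log n)$. Hence BR takes $O(n\log n)$ expected time.*

*(b) If $\beta_0$ and $\beta^*$ differ in at least two coordinates, then $T\ge c\log n$ with probability tending to $1$.*

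*The constants depend on $d$, $\tau$, $\beta_0$ and the distribution.*

### 4.1 The First Stage

Multiply all responses, $\beta_0$ and $\beta^*$ by $n$, and keep their names. This does not change the sequence of bases. For any ball $\Omega$ of radius $O(n)$ about the origin, the data now form an $n$-sample with $q=0$. We take $\Lambda=\log n$, and $A=d+2$ in Lemma 1.

**Lemma 3.** *The ball $\Omega$ can be chosen so that, on $\mathcal R$, the ball $\frac12\Omega$ contains $\beta^*$ and the set $\{f\le f(\beta_0)\}$. Moreover, on $\mathcal R$ every minimizer of $f$ is within $C\sqrt{n\Lambda}$ of $\beta^*$.*

Let pivot $s$ go from $\beta_{s-1}$ to $\beta_s$, with entering covariate $x^{(s)}$ and parameters $v_s,\varepsilon_s,\kappa_s$. Define

$$r_s=|\beta_s-\beta^*|,\qquad \eta_s=|x^{(s)}\cdot(\beta_s-\beta^*)|/r_s .$$

**Lemma 4.** *Let $\xi\ge n^{-1/4}$. With probability at least $1-\Pr(\mathcal R^c)-C\Lambda^d\xi$, every $s\le d$ satisfies $\varepsilon_s>\xi$, and also $\eta_s>\xi$ if $r_s\ge\sqrt n$.*

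### 4.2 The Entering Observation Is Random

Let $\mathcal F_s$ be the $\sigma$-field generated by all covariates, the first $s$ pivots, the responses of the observations that entered in them, and the signs of all residuals at $\beta_0,\dots,\beta_s$. For $s\ge d$, it determines the parameters $v,\kappa,a$ of the next pivot.

It also determines the *predicted endpoint* $b$. This is the point of the next line with

$$(\Gamma(b)-\Gamma(\beta_s))\cdot v=a.$$

If there is no such point, set $b=\beta_s$.

Fix a constant $G\ge3$. Call the Stage 2 pivot $s+1$ *long* if $s\le\Lambda^2$ and $a\ge(1+\kappa)^4\Lambda^{4G}$.

**Lemma 5.** *On $\mathcal R$, a long pivot satisfies $|\beta_{s+1}-b|\le C\sqrt{a\Lambda}$. Moreover, let $u$ be an $\mathcal F_s$-measurable unit vector and let $0<t<1$. On the event that pivot $s+1$ is long,*

$$\Pr\big(\mathcal R\text{ and }|x^{(s+1)}\cdot u|\le t\ \big|\ \mathcal F_s\big)\le C\big(\sqrt t+\Lambda^{-G}\big).$$

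With $u=v$, the lemma shows that $\log(1/\varepsilon_s)$ is bounded on average. The determinant of a basis is at most $L^d$, so by (1), $\log\kappa_s$ is bounded on average too. A constant fraction of the pivots then reduce $\Delta$ by a constant factor. With $u$ pointing from $\beta^*$ to $b$, the lemma shows that convergence is no faster than geometric.

## 5 The Worst Case

**Theorem 3.** *For fixed $d\ge2$ and $\tau\in(0,1)$, there are datasets of $n$ observations in $\mathbb R^d\times\mathbb R$, and starting vertices, from which Stage 2 makes $\Omega(n^{d-1})$ pivots.*

These datasets have no intercept column. For $d=2$, the running example gives the same bound with an intercept.

A *hinge sum* on $\mathbb R^k$ is a linear function plus terms $(x_i\cdot\beta-y_i)_+$. Stage 2 is defined for it as before. Call a pivot *strict* if its endpoint lies on exactly $k$ hyperplanes, that endpoint is the unique minimizer on the line, and no tie occurs in the choice of the edge.

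For a hinge sum $F$, let $z$ be the last coordinate of $\beta$, and let $\mu(t)=\min\{F(\beta):z=t\}$. A *track of length $N$* consists of $F$, bounded open intervals $J^-$ and $J^+$ with $J^-$ to the left of $J^+$, and a line $\ell$ of the arrangement, such that:

- **(T1)** For $t\in J^-$, the minimizer of $F$ on $\{z=t\}$ is unique. It lies on the $k-1$ hyperplanes that define $\ell$, and on no others.
- **(T2)** $\mu$ is strictly decreasing on the convex hull of $J^-\cup J^+$.
- **(T3)** A pivot along $\ell$, followed by Stage 2, begins with $N$ strict pivots. Their endpoints have $z$ strictly between $J^-$ and $J^+$.

**Lemma 6.** *Let $m\ge2$. A track of length $N$ in $\mathbb R^k$ yields a track of length $(m-1)\max(N,1)$ in $\mathbb R^{k+1}$ with $2m+2$ more hinges.*

The new hyperplanes form a zigzag. BR must optimize on each of them before leaving it, and on every second one it repeats the old track.

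## 6 Final remarks

In fixed dimension, BR needs logarithmically many pivots on random data, although it can use a constant fraction of all lines of the arrangement. Under (A1) and (A2), any growth of its expected running time beyond $n\log n$ is due to the implementation of the line search.

Our constants depend on $d$, and we do not obtain a bound that is polynomial in $d$ and $\log n$ jointly. Condition (A1) excludes unbounded covariates, including Gaussian ones, and discrete covariates. Removing these restrictions is open, as is the exact worst case with an intercept for $d\ge3$.

## Appendix A: Proofs of Theorems and Lemmas

### Proof of Lemma 1

We use the relative deviation inequality of Vapnik and Chervonenkis [7, Theorem 5.1]. For a class of VC dimension $V$, with probability at least $1-\delta$, every member $S$ satisfies

$$|N(S)-\mathbb EN(S)|\le C\big(\sqrt{\lambda\,\mathbb EN(S)}+\lambda\big),\qquad \lambda=V\log k+\log(1/\delta).$$

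Our class has VC dimension bounded in terms of $d$, so (a) follows. Let $\mathcal R$ be the event that (a) holds and no $d+1$ hyperplanes meet.

Every subgradient at $\beta$ is then within $dL$ of $g(\beta)$. Coordinate $j$ of $g(\beta)-g(\beta')$ is a signed sum of four integrals of the form

$$\int_0^L N\big(\{\pm x^j>t,\ x\cdot\beta'\le y<x\cdot\beta\}\big)\,dt,$$

with $\beta$ and $\beta'$ possibly exchanged. Each count has mean at most $C|\beta-\beta'|$. This proves (b).

By (A1), $\Pr(|x\cdot u|\ge1/(2L))\ge1/2$ for every unit vector $u$. The density bounds therefore give, on $\Omega$,

$$|\Gamma(\beta)-\Gamma(\beta')|\le C|\beta-\beta'|,\qquad(\Gamma(\beta)-\Gamma(\beta'))\cdot(\beta-\beta')\ge c|\beta-\beta'|^2.\tag{2}$$

Combining this with (b),

$$\begin{aligned}|\gamma-\gamma'|&\le C(|\beta-\beta'|+\Lambda),\\ (\gamma-\gamma')\cdot(\beta-\beta')&\ge c|\beta-\beta'|^2\quad\text{if }|\beta-\beta'|\ge C\Lambda.\end{aligned}\tag{3}$$

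The second inequality gives (c). For (d), take $\beta'=\hat\beta$ and $\gamma'=0$, and integrate along the segment from $\hat\beta$ to $\beta$. ∎

### Proof of Lemma 2

Let $\theta=\beta-\hat\beta$. The vector $-\theta$ is a nonnegative combination of $d$ edge vectors, with coefficients $|x_j\cdot\theta|$ for $j\in B$. The function $f'(\beta;\cdot)$ is linear on the cone of these vectors, and the chosen edge has the smallest derivative, namely $-\kappa a$. By convexity,

$$-\Delta(\beta)\ge f'(\beta;-\theta)\ge-dL|\theta|\,\kappa a.$$

If $|\theta|\ge C\Lambda$, then $\Delta(\beta)\ge c|\theta|^2$ by Lemma 1(d). This gives (a).

By (3), the slope at distance $\lambda$ along the pivot is at most $-a+C(\lambda+\Lambda)$. It is at least $-a+c\lambda$ when $\lambda\ge C\Lambda$. So the slope changes sign at a distance of order $a$, and it is below $-a/2$ on an initial segment of length $ca$. This gives (b).

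Under the hypothesis of (c), part (a) and Lemma 1(d) give $a\ge c\sqrt{\Delta(\beta)}/\kappa$, and (b) applies. ∎

### Proof of Theorem 1

Let $m=\lceil\Lambda\rceil$ and $\bar\kappa=\Lambda^{D_1}$, where $D_1$ is chosen below. Call a pivot *wild* if $\kappa>\bar\kappa$. We first bound the probability that $\mathcal R$ holds and some $(m+d)^d$ consecutive pivots in $\Omega$ are all wild.

**Describing a wild run.** The bases of such a run are distinct, so at least $m$ observations outside its first basis enter. Stop the run when the $m$-th one enters. Label the first basis $1,\dots,d$, and label the new observations $d+1,\dots,d+m$ in order of first entry. Record the following *pattern*:

- For each new label $r$, the $d-1$ smaller labels that define the line $\ell_r$ on which it first entered.
- A set of $m$ labels that have left the basis, and for each such label $p$, the set $Q_p$ of the $d-1$ labels that stayed when it left.

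There are at most $\Lambda^{2dm}$ patterns and at most $k^{m+d}$ assignments of observations to labels. Fix one of each.

**The covariates.** For each recorded label $p$, the vector $x_p$ is within $1/\bar\kappa$ of the span of the covariates in $Q_p$. Join $p$ to the recorded labels in $Q_p$. Every subgraph of the resulting graph has average degree at most $2d-2$, so there is an independent set $I$ of size at least $m/(2d)$.

Condition on the covariates outside $I$. The constraints for $p\in I$ are then independent, and (A1) bounds their joint probability by $(L/\bar\kappa)^{m/(2d)}$.

**The responses.** Condition on all covariates and on all responses except those of the new labels. Let $f^\circ$ be $f$ without the labelled terms. Let $J_r$ be the set of points of $\ell_r\cap\Omega$ at which $f^\circ$ has a subgradient whose component along $\ell_r$ is at most $(m+d)L$ in absolute value.

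The entry point of label $r$ lies in $J_r$. On $\mathcal R$, the diameter of $J_r$ is at most $C\Lambda$, by Lemma 1(c). The set $J_r$ is determined by the conditioning and the responses with smaller labels. So when the responses are exposed in order, each $y_r$ must fall in a predetermined interval of length $C\Lambda$. The probability that all of them do so is at most $(C\Lambda/k)^m$.

The total probability is therefore at most

$$k^d\,\Lambda^{2dm}\,(C\Lambda)^m\,(L/\bar\kappa)^{m/(2d)}\le k^d\Lambda^{-m},$$

when $D_1$ is large enough in terms of $d$. This is smaller than any fixed power of $1/k$.

**Counting pivots.** Suppose that $\mathcal R$ holds and there is no wild run. Then every block of $(m+d)^d$ pivots contains one with $\kappa\le\bar\kappa$. Since $\Delta\le Ck^2$ on $\Omega$, Lemma 2(c) gives $\sqrt\Delta\le C\bar\kappa\Lambda$ after $C\bar\kappa^2\Lambda$ blocks.

All later vertices lie within $C\bar\kappa\Lambda$ of $\hat\beta$. By Lemma 1(a), at most $C\bar\kappa\Lambda$ hyperplanes meet this ball, so it contains at most $(C\bar\kappa\Lambda)^d$ vertices. Both counts are bounded by a power of $\Lambda$ that depends only on $d$. ∎

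### Proof of Lemma 3

We begin in the original units. Let $\tau'=\min(\tau,1-\tau)$, and choose $r$ with $\Pr(|y|>r)\le\tau'/(100L^2)$. We have

$$\rho(y-t)-\rho(y)\ge\max(\tau'|t|-|y|,\,-|t|).$$

By Lemma 1(a), which does not involve $\Omega$, two statements hold on $\mathcal R$:

- For every unit vector $u$, at least $n/4$ observations have $|y|\le r$ and $|x\cdot u|\ge1/(2L)$.
- At most $\tau'n/(50L^2)$ observations have $|y|>r$.

Hence $f(\beta)-f(0)\ge cn|\beta|-rn$ for all $\beta$. Since $f(\beta_0)-f(0)\le nL|\beta_0|$, the sublevel set lies in a fixed ball. The same estimate in expectation shows that $\beta^*$ exists, and (2) shows that it is unique.

Now rescale. We have $\Gamma(\beta^*)=0$, so the integral representation in the proof of Lemma 1 gives $|g(\beta^*)|\le C\sqrt{n\Lambda}$. Apply Lemma 1(c) to the line through $\beta^*$ and $\hat\beta$. ∎

### Proof of Lemma 4

Fix the order in which the coordinates are unfrozen and the indices of the $d$ entering observations. There are at most $d!\,n^d$ choices. Condition on the other observations, and expose these $d$ in order.

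Before the $s$-th one is exposed, its line is known. So is the set $J_s$ defined as in the proof of Theorem 1, with these $d$ terms omitted from $f$. On $\mathcal R$, this set contains $\beta_s$ and has diameter at most $C\Lambda$. Whatever the covariate is, the response falls in the required interval with probability at most $C\Lambda/n$.

Let $u_s$ be the unit vector from $\beta^*$ towards a chosen point of $J_s$. A failure at step $s$ forces $|x^{(s)}\cdot v_s|\le\xi$ or $|x^{(s)}\cdot u_s|\le2\xi$. By (A1), this contributes a further factor $C\xi$. Summing over $s$ and over all choices gives $C\Lambda^d\xi$. ∎

### Proof of Lemma 5

Put $h=a^{3/4}$. For a long pivot,

$$h\ge\Lambda^{3G},\qquad \sqrt{a\Lambda}=o(h),\qquad h\le\frac{a}{(1+\kappa)\Lambda^G}.\tag{4}$$

**Step 1: the endpoint is predictable and far from the past.** Assume $\mathcal R$. There are subgradients at $\beta_s$ and $\beta_{s+1}$ whose components along $v$ are $-a$ and $0$. Lemmas 1(b) and 2(b) give

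$$(\Gamma(\beta_{s+1})-\Gamma(\beta_s))\cdot v=a+O(\sqrt{a\Lambda}).$$

Since $\beta_{s+1}\in\frac12\Omega$ and $a\le Ln$, (2) shows that $b$ exists, lies in $\Omega$, and is within $C\sqrt{a\Lambda}$ of $\beta_{s+1}$.

For $j\le s$, let $\delta=|\beta_j-\beta_{s+1}|$. By Lemma 2, $|\beta_{s+1}-\hat\beta|\le C(1+\kappa)a$. Lemmas 2(b) and 1(d) then give

$$ca^2\le f(\beta_j)-f(\beta_{s+1})\le C\big(\delta+(1+\kappa)a\big)\delta.$$

So $\delta\ge ca/(1+\kappa)$, and by (4),

$$|\beta_j-b|\ge ca/(1+\kappa)\qquad(0\le j\le s).\tag{5}$$

**Step 2: the conditional law of the responses.** Prescribe the unfrozen coordinates, orientations, and leaving and entering indices of the first $s$ pivots. Condition on all covariates and on the responses of the prescribed entering observations. This fixes the points $\beta_0,\dots,\beta_s$.

Whether BR follows the prescription depends on the other responses only through their residual signs at these points. Indeed, the signs determine all one-sided derivatives of $f$ there. Hence, given $\mathcal F_s$, the other responses are independent. Each $y_i$ has its original law, conditioned on an interval whose finite endpoints are among the numbers $x_i\cdot\beta_j$.

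**Step 3: free observations.** Call observation $i$ *free* if

$$h\le|y_i-x_i\cdot b|\le2h,\qquad|x_i\cdot v|\ge\frac1{2L},\qquad|x_i\cdot(\beta_j-b)|>2h\ \text{ for all }j\le s.$$

An observation that has entered is never free, since its response equals some $x_i\cdot\beta_j$.

On $\mathcal R$, between $ch$ and $Ch$ observations satisfy the first two conditions. For a given $j$, the number of these that violate the third is at most $C(h\Lambda^{-G}+\Lambda)$, by (A1), (4), (5) and Lemma 1(a). Summed over $j\le s\le\Lambda^2$, this is $o(h)$. So the number $M$ of free observations lies between $ch$ and $Ch$.

Enlarge $\mathcal F_s$ to $\mathcal H$ by revealing the set of free observations, their values $|y_i-x_i\cdot b|$, and all other responses. For a free observation, both remaining values of $y_i$ lie in the interval from Step 2. So, given $\mathcal H$, the signs of $y_i-x_i\cdot b$ for free $i$ are independent. If $b\in\Omega$, then by (A2) each sign takes each value with probability at least $c$.

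**Step 4: anti-concentration.** Let $I$ be the part of the line at distance less than $h/L$ from $b$. No free hyperplane meets $I$, and on $\mathcal R$ the pivot ends in $I$.

On $I$, the right derivative of $f$ along $v$ has the form $\varphi+W$. Here $\varphi$ is an $\mathcal H$-measurable nondecreasing step function, and $W$ is the conditionally centered version of

$$\sum_{i\text{ free}}(x_i\cdot v)\,\mathbf 1\{y_i<x_i\cdot b\}.$$

The summands are conditionally independent and bounded by $L$, and each has variance at least $c$. Suppose $ch\le M\le Ch$. The Berry–Esseen theorem [10] then gives $\Pr(W\in U\mid\mathcal H)\le C/\sqrt h$ for every interval $U$ of length at most $L$.

An observation that crosses $I$ enters only if $-W$ lies within the jump of $\varphi$ at its crossing point. So each such observation enters with conditional probability at most $C/\sqrt h$.

Put $w=t^{-1/4}\sqrt h$. By Chebyshev's inequality, $\Pr(|W|>w\mid\mathcal H)\le C\sqrt t$. Let $Z$ be the set of observations that have $|x_i\cdot u|\le t$ and cross $I$ at a point where $|\varphi|\le w+L$. If $|W|\le w$, the pivot ends in $I$, and $|x^{(s+1)}\cdot u|\le t$, then the entering observation is in $Z$.

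On $\mathcal R$, Lemma 1(c) places the crossing points of $Z$ in a segment of length $Cw$. By (A1) and Lemma 1(a), it follows that $|Z|\le C(tw+\Lambda)$.

The conditions $b\in\Omega$, $ch\le M\le Ch$ and $|Z|\le C(tw+\Lambda)$ are all $\mathcal H$-measurable, and they all hold on $\mathcal R$. The probability in the lemma is therefore at most

$$C\sqrt t+C(tw+\Lambda)/\sqrt h\le C\big(\sqrt t+\Lambda^{-G}\big).\qquad∎$$

### Proof of Theorem 2

Take $D$ from Theorem 1, and put $G=D+d+3$ and $\xi=\Lambda^{-2G}$.

**Step 1: a good event.** Call pivot $s+1$ *admissible* if it is long and $\Pr(\mathcal R^c\mid\mathcal F_s)\le\Lambda^{-G}$. By Markov's inequality, every long pivot is admissible, except with probability $O(1/n)$.

Let $u_{s+1}$ be an $\mathcal F_s$-measurable unit vector. For an admissible pivot, Lemma 5 gives

$$\Pr\big(|x^{(s+1)}\cdot u_{s+1}|\le t\mid\mathcal F_s\big)\le C\sqrt t\qquad(t\ge\xi).$$

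Define $Y_s=\log_+\big(1/\max(|x^{(s)}\cdot u_s|,\xi)\big)$ for admissible pivots, and $Y_s=0$ otherwise. Then $\mathbb E[e^{Y_{s+1}/4}\mid\mathcal F_s]\le C$. So there is a constant $C_2$ such that, for every $m$,

$$\Pr\Big(\sum_{s=d+1}^{d+m}Y_s>C_2m\Big)\le e^{-m}.$$

Fix $m$ of order $\Lambda$. Outside an event of probability $O(\Lambda^{-D})$, the event $\mathcal R$ and the conclusion of Lemma 4 hold, and

$$|x^{(s)}\cdot u_s|>\xi\ \text{ for all long pivots},\qquad\sum_{\substack{d<s\le d+m\\ s\text{ long}}}\log_+\frac1{|x^{(s)}\cdot u_s|}\le C_2m.\tag{6}$$

**Step 2: reaching a polylogarithmic neighborhood of the optimum.** Use (6) with $u_s=v_s$.

Order the members of a basis by their latest entry. The direction along which a member entered is orthogonal to all earlier members. So, as long as all $\varepsilon_s$ exceed $\xi$, we have $|\det X_B|\ge\xi^d$, and the next pivot has $\kappa\le L^{d-1}\xi^{-d}$.

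Put $R_0=\Lambda^{G'}$ for a large constant $G'\ge D$. If $\sqrt\Delta\ge R_0$, then Lemma 2(a) gives $a\ge cR_0/\kappa$, so the next pivot is long. By induction, the first $m$ pivots of Stage 2 are long for as long as $\sqrt\Delta\ge R_0$.

Suppose this holds for all of the first $m=\lceil K\Lambda\rceil$ pivots of Stage 2. By (1) and (6),

$$\sum_{s=d+1}^{d+m}\log\kappa_s\le d\log(L/\xi)+C_2m\le(C_2+1)m.$$

Since $\kappa_s\ge1/L$, at least half of these pivots have $\kappa_s$ below a constant independent of $K$. By Lemma 2(c), each of them reduces $\Delta$ by a constant factor. Initially $\Delta\le Cn^2$, so this is impossible for a large constant $K$. Thus $\sqrt\Delta<R_0$ after at most $d+\lceil K\Lambda\rceil$ pivots.

**Step 3: the remaining pivots.** Put $R=R_0\Lambda$. For each integer point $o\in\Omega$, let $\Omega_o$ be the ball of radius $R$ about $o$, and let

$$N_o=\{i:|y_i-x_i\cdot o|\le LR\}.$$

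On $\Omega_o$, the observations outside $N_o$ contribute an affine function to $f$. Let $q_o$ be its gradient. Call $o$ *plausible* if $cR\le|N_o|\le CR$ and $|q_o|\le L|N_o|$.

Condition on the set $N_o$ and on the observations outside it. This determines whether $o$ is plausible. The observations in $N_o$ are i.i.d. from the law conditioned on the slab that defines $N_o$. By (A2), the law of their covariates has bounded density relative to the original law. Their responses have conditional density between $c/R$ and $C/R$ on the slab.

For plausible $o$, these observations thus form a $k$-sample with $k=|N_o|$, ball $\Omega_o$ and linear term $q_o$. By Theorem 1, its conclusion fails for this sample with conditional probability at most $CR^{-d-1}$.

On $\mathcal R$, every plausible $o$ has $|g(o)|\le CR$, so it lies within $CR$ of $\hat\beta$ by Lemma 1(c). The expected number of plausible points is therefore at most

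$$CR^d+Cn^d\Pr(\mathcal R^c)=O(R^d).$$

Consequently, with probability $1-O(1/R)$, the conclusion of Theorem 1 holds for all plausible points at once.

On $\mathcal R$, an integer point $o$ nearest to $\hat\beta$ is plausible. The bound on $|N_o|$ follows from Lemma 1(a), and the bound on $q_o$ holds because $0$ is a subgradient at $\hat\beta$. By Lemma 1(d), all vertices visited after Step 2 lie in the interior of $\Omega_o$. Their number is thus $O((\log R)^D)=o(\Lambda)$.

**Step 4: the expectation.** We have shown that $T=O(\Lambda)$ except with probability $O(\Lambda^{-D})$. By Theorem 1 and Lemma 3, $T\le d+\Lambda^D$ except with probability $O(n^{-d-2})$. Finally, $T\le d+n^{d-1}$ almost surely. Together these prove (a).

**Step 5: the lower bound.** The observation that enters at pivot $s$ remains in the basis at pivot $s+1$. Hence $x^{(s)}\cdot\beta_{s+1}=x^{(s)}\cdot\beta_s$, and

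$$r_{s+1}\ge\eta_sr_s/L.\tag{7}$$

By Lemma 3, BR cannot stop while $r_s\ge n^{0.9}$. The first line is parallel to a coordinate axis and passes through $\beta_0$, so the hypothesis of (b) gives $r_1\ge cn$. Lemma 4 and (7) then give $r_s\ge n^{0.99}$ for all $s\le d+1$.

Now take $m=\lfloor c_3\Lambda\rfloor$. Apply (6) both with $v_s$ and with the unit vector $u_s$ from $\beta^*$ to the predicted endpoint of pivot $s$.

Suppose $d<s\le d+m$ and $r_j\ge n^{0.9}$ for all $j\le s$. By the induction in Step 2, the pivots $d+1,\dots,s$ are long. Each ends within $C\sqrt{n\Lambda}$ of its predicted endpoint, so

$$\eta_j\ge|x^{(j)}\cdot u_j|-n^{-1/3}\ge\tfrac12|x^{(j)}\cdot u_j|\qquad(d<j\le s).$$

By (6) and (7),

$$\log r_{s+1}\ge0.99\Lambda-(C_2+\log 2L)\,m\ge0.9\Lambda,$$

provided that $c_3$ is small. By induction, $T\ge m$. ∎

### Proof of Lemma 6

**Construction.** Choose $q>\sup|\mu'|$, where the supremum is over the convex hull of $J^-\cup J^+$. Choose $c_0>c_2>\dots>c_{2m}$ in $J^-$ and $c_1<c_3<\dots<c_{2m+1}$ in $J^+$. Put $\lambda_j=z-c_j$ for even $j$, and $\lambda_j=c_j-z$ for odd $j$.

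With a new last coordinate $w$ and a small $\delta>0$, define

$$f(\beta,w)=F(\beta)+qz+q\sum_{j=0}^{2m+1}(\lambda_j-\delta^jw)_+,\qquad H_j=\{\delta^jw=\lambda_j\}.$$

For $0\le i\le2m$, let

$$\phi_i(\beta)=F(\beta)+qz+q\sum_{j>i}(\lambda_j)_+.$$

After slightly shrinking the intervals, the track conditions are stable under small changes to the linear term and the offsets of $F$. We perturb these, and the $c_j$, so that every $\phi_i$ is generic. This means that no $k+1$ of its hyperplanes meet, and that the edge slopes at each vertex are nonzero and distinct.

Up to additive constants, $\phi_i$ has the following form.

| | $z$ between $c_i$ and $c_{i+1}$ | $z$ just beyond $c_{i+1}$ |
|---|---|---|
| $i$ even | $F$ | $F+qz$ |
| $i$ odd | $F+qz$ | $F$ |

By (T1) and convexity, $F$ attains its minimum on every slice. Since $-q<\mu'<0$, the function $\phi_i$ has a unique minimizer, and it lies on $z=c_{i+1}$. It also lies on a line of the arrangement of $F$ that carries the minimizers of the nearby slices. For odd $i$, this line is $\ell$.

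**One pass.** Suppose that BR is at a vertex on $H_i$. Suppose also that, for each $j<i$, the vertex lies above $H_j$ and has value less than $\min_{H_j}f$. Then BR never meets these earlier hyperplanes again, and their hinges can be deleted.

Replace $w$ by $\zeta=\delta^iw$, which does not affect the pivots. As $\delta\to0$, the coefficients of the remaining function converge to those of

$$\phi_i(\beta)+q(\lambda_i-\zeta)_+.$$

On $H_i$, all later hyperplanes have the form $z=c_j+O(\delta)$. So for small $\delta$, the vertices on $H_i$ correspond to the vertices of $\phi_i$. The slopes of the edges within $H_i$ converge to those of $\phi_i$, which are nonzero and distinct. The slopes of the two edges that leave $H_i$ converge to $0$ and $1$.

BR therefore follows the run of $\phi_i$, by strict pivots, until it reaches the minimizer $P_i$ of $f$ on $H_i$. This point lies on $H_{i+1}$.

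Let $i<2m$. No edge within $H_i$ improves at $P_i$. The other two edges lie in $H_{i+1}$, over the line that carries the slice minimizers of $F$. One of them heads towards $z=c_{i+2}$ and rises above $H_i$. Its slope per unit change of $z$ tends to $\mu'<0$ if $i+1$ is even, and to $-(\mu'+q)<0$ if $i+1$ is odd. By convexity, the opposite edge does not improve. So BR takes the first edge, which begins the pass on $H_{i+1}$ and restores our assumption.

**The new track.** Let $\ell'$ be the line of $H_0$ that lies over $\ell$. A pivot along $\ell'$ starts the pass on $H_0$. Every even pass begins along $\ell$, and between $J^-$ and $J^+$ it sees $F$ up to a constant. So it contains the $N$ pivots of (T3). The passes $0,\dots,2m-3$ thus contain at least $(m-1)\max(N,1)$ pivots, and their endpoints have $w=O(\delta^{-(2m-3)})$.

For (T1), choose $t>0$ with $c_0+t\in J^-$. On the slice $w=t$, the function $f$ tends to $\phi_0+q(z-c_0-t)_+$. The unique minimizer of this limit lies on $\ell$, at $z=c_0+t$. So for small $\delta$, (T1) holds with $\ell'$ on a short interval about $t$. This interval is the new $J^-$.

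For (T2), consider the convex set $\{f<\min_{H_{2m-1}}f\}$. It is nonempty, and it lies above both $H_{2m-2}$ and $H_{2m-1}$. Since $\lambda_{2m-2}+\lambda_{2m-1}$ is a positive constant, all its points have $w>c\,\delta^{-(2m-2)}$. The slice minimum of $f$ is convex, so it is strictly decreasing up to this value of $w$. Place the new $J^+$ just below this value. It lies beyond all the counted endpoints.

Finally, the first pivot passes through the minimizers of all slices in the new $J^-$. Every endpoint has a smaller value than these, so by monotonicity of the slice minimum it lies to the right of the new $J^-$. This completes (T3). ∎

### Proof of Theorem 3

The function $F=-z$ on $\mathbb R$ is a track of length $0$. Applying Lemma 6 $d-1$ times gives a track in $\mathbb R^d$ of length $(m-1)^{d-1}$ with $(d-1)(2m+2)$ hinges. Take the largest $m$ for which this number of hinges is less than $n$.

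We have

$$\rho(y-x\cdot\beta)=(x\cdot\beta-y)_+-\tau(x\cdot\beta-y),$$

so each hinge is the loss of one observation, up to an affine term. Give the remaining observations responses so large that their losses are affine on a ball containing the run. Choose their covariates to produce the required linear term. On this ball, the QR objective equals the hinge sum up to a constant.

Started at the first endpoint of the track, Stage 2 makes at least $(m-1)^{d-1}-1=\Omega(n^{d-1})$ pivots. ∎

## References

[1] N. Amenta and G. M. Ziegler. Deformed products and maximal shadows of polytopes. *Contemporary Mathematics* 223, 1999.

[2] I. Barrodale. Computing L1 straight-line fits to data (Part 1). arXiv:2001.00813, 2020.

[3] I. Barrodale and F. D. K. Roberts. An improved algorithm for discrete $l_1$ linear approximation. *SIAM J. Numer. Anal.* 10, 1973.

[5] P. Bloomfield and W. L. Steiger. *Least Absolute Deviations: Theory, Applications, and Algorithms*. Birkhäuser, 1983.

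[6] K. H. Borgwardt. *The Simplex Method: A Probabilistic Analysis*. Springer, 1987.

[7] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 2005.

[8] V. Chernozhukov, I. Fernández-Val and B. Melly. Fast algorithms for the quantile regression process. arXiv:1909.05782, 2019.

[9] F. Y. Edgeworth. On a new method of reducing observations relating to several quantities. *Philosophical Magazine* 25, 1888.

[10] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Section XVI.5. Wiley, 1971.

[13] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, 1972.

[14] R. Koenker and G. Bassett. Regression quantiles. *Econometrica* 46, 1978.

[15] R. Koenker and V. d'Orey. Algorithm AS 229: Computing regression quantiles. *Applied Statistics* 36, 1987.

[16] S. Portnoy. Asymptotic behavior of the number of regression quantile breakpoints. *SIAM J. Sci. Stat. Comput.* 12, 1991.

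[17] S. Portnoy and R. Koenker. The Gaussian hare and the Laplacian tortoise. *Statistical Science* 12, 1997.

[18] S. Shetiya, S. Hasan, A. Asudeh and G. Das. Efficient strongly polynomial algorithms for quantile regression. arXiv:2307.08706, 2023.

[19] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.

[20] S. Volz, M. Storath and A. Weinmann. Fast and exact least absolute deviations line fitting via piecewise affine lower-bounding. arXiv:2512.20682, 2025.

[21] E. Zemel. An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems. *Information Processing Letters* 18, 1984.

[22] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.
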